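# Finite-Step Cavity Bounds Miss the Satisfiability Threshold of Power Law Random $k$-SAT for $\frac{2k-1}{k-1}<\beta\le\frac52$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cavity method gives upper bounds $r_1\ge r_2\ge\cdots$ on the satisfiability threshold of random $k$-SAT, one for each number of steps of replica symmetry breaking. For uniformly distributed variables, the first of these, the survey propagation bound, is now known to be exact for every $k\ge3$.

We show that this fails under a power law. Let $k\ge4$, and draw variable $i$ with probability proportional to $i^{-1/(\beta-1)}$. Friedrich, Krohmer, Rothenberger, Sauerwald and Sutton proved that satisfiability is lost at a constant clause-variable ratio if $\beta>(2k-1)/(k-1)$. For $(2k-1)/(k-1)<\beta\le5/2$ we prove that $r_1>r_2>r_3>\cdots$. In this range, neither their upper bound, nor survey propagation, nor any finite number of steps gives the threshold, however large $k$ is.

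The exponent $5/2$ marks a second phase transition of the model. For $\beta>2$ and any fixed positive temperature, the Bethe formula gives the free energy at small ratios if and only if $\beta>5/2$.

## 1 Introduction

A random Boolean formula becomes unsatisfiable once it has too many clauses per variable. Statistical physics offers a recipe for locating this transition, and for uniform random $k$-SAT the recipe is now a theorem. We ask whether it remains correct when some variables are much more frequent than others, as they are in industrial instances.

**Uniform random SAT:** Mézard, Parisi and Zecchina [17] predicted the threshold by *survey propagation*, which is the cavity method with one step of replica symmetry breaking. Ding, Sly and Sun [8] proved the prediction for large $k$. Carenini [6] showed that a limiting threshold exists for all $k\ge3$, and Panchenko [20] expressed it by a variational formula with an unbounded number of steps. Achlioptas and Vorobyev [1] then proved that one step suffices for every $k\ge3$.

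**Power law random SAT:** Ansótegui, Bonet and Levy [2] proposed to draw the variables from a power law with exponent $\beta$. Put
$$\beta_k:=\frac{2k-1}{k-1}.$$
Friedrich et al. [11] proved that these formulas are unsatisfiable at all constant ratios if $\beta<\beta_k$, and satisfiable at small constant ratios if $\beta>\beta_k$. They also derived an upper bound $r_{\rm flip}$ on the threshold by the single-flip method [15]. Later work gave conditions for sharpness [12], located the threshold for $k=2$ [2, 13], and treated the configuration model [19].

For $\beta>\beta_k$, the results of [11] resemble those for the uniform model. That paper closes by asking whether the threshold can be derived analytically, and it suggests large $k$ as the tractable case. In view of [1, 8], the natural candidate is survey propagation with power law degrees.

**Our results:** Let $r_{\rm sat}$ be the infimum of the ratios at which the formula is unsatisfiable with probability tending to one. Let $r_L$ be the best bound obtainable with $L$ steps (Definition 2.4). Then $r_{\rm sat}\le r_L$ by Theorem 3.1, and the survey propagation prediction is at least $r_1$. We describe the variable distribution by its limiting weight $W$, normalized so that $\mathbb EW=1$.

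**Theorem 5.1.** *Let $k\ge4$, and suppose that $\Pr[W\ge w]\le Aw^{1-\beta}$ for all $w>0$, where $A\ge1$ and $\beta>\beta_k$. If $\mathbb EW^{3/2}=\infty$, then*
$$r_{\rm flip}\ge r_1>r_2>r_3>\cdots,$$
*and hence $r_L>r_{\rm sat}$ for every $L$. The inequality $r_1>r_2$ already holds when $\mathbb EW^{3/2}$ exceeds a constant that depends only on $k,\beta,A$.*

This covers the concrete power law of [11] whenever $\beta_k<\beta\le5/2$. For fixed $\beta\in(2,5/2]$, it therefore applies to all large $k$. For $k\ge4$ and any larger exponent, survey propagation can be made to fail by changing the weights by bounded factors (Corollary 5.1).

Our second result shows that the moment $3/2$ is a true boundary of the model. Fix $b\in(0,1)$, and let $Z_0(\Phi)$ count all assignments, with a factor $1-b$ for each violated clause. Let $B(r)$ be the Bethe, or replica symmetric, prediction for $\frac1n\mathbb E\ln Z_0(\Phi)$ at ratio $r$.

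**Theorem 6.1.** *Let $k\ge3$ and $b\in(0,1)$. If $\mathbb EW^{3/2}=\infty$, then $\limsup_n\frac1n\mathbb E\ln Z_0(\Phi)<B(r)$ for every $r>0$. If $\mathbb EW^{3/2}<\infty$, then $\frac1n\mathbb E\ln Z_0(\Phi)\to B(r)$ for all sufficiently small $r>0$.*

| Exponent | Satisfiable at small ratios | Bounds $r_L$ | Bethe formula at small ratios |
|---|---|---|---|
| $2<\beta<\beta_k$ | no [11] | not considered | **wrong** |
| $\beta_k<\beta\le5/2$ | yes [11] | **none is tight** | **wrong** |
| $\beta>5/2$ | yes [11] | open | **exact** |
| uniform model | yes | all are tight [1] | exact [18] |

**Table 1:** The concrete power law for $k\ge4$. Bold entries are proved here. The last column is at fixed $b<1$.

**Techniques:** The exponent has a simple explanation. At a variable of weight $w$, the demands of the positive and the negative clauses differ by about $\sqrt w$. The variable is thus undecided with probability about $w^{-1/2}$. When it is undecided, it couples about $w^2$ pairs of neighbors. The total coupling is therefore of order $\mathbb EW^{3/2}$.

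This is an instability of de Almeida–Thouless type [7]. The strategy of turning an instability into a better interpolation bound is due to Toninelli [22]. Auffinger, Chen and Zeng [3] excluded finitely many steps for the ground state of the Sherrington–Kirkpatrick model. Bartha, Sun and Zhang [4] excluded one step for random regular MAX-NAE-SAT in a range of densities far above its threshold. For scale-free spin glasses without local fields, physics predicts an instability at all temperatures below exponent $3$ [14].

The bounds $r_L$ come from the interpolation method [9, 21], which was applied to general degrees in [10] and combined with frozen literals in [5]. We prove the version that we need. For one step in the uniform model, the thinning identity (2.6) and the fact that optimal trials are fixed points appear in [1].

What is new here is the instability caused by heavy variables, together with estimates that make its gain uniform over all nearly optimal trials. This uniformity is needed because $r_L$ is an infimum over a non-compact family.

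## 2 Definition of the Model and Preliminaries

Throughout, $k\ge3$ is fixed.

**Definition 2.1 (Random $k$-SAT).** Given a distribution $\vec p$ on $n$ variables, the formula $\Phi$ has $\lfloor rn\rfloor$ independent clauses. Each consists of $k$ independent samples from $\vec p$, conditioned to be distinct, with independent fair signs.

We always assume that there is a *limiting weight* $W>0$ with $\mathbb EW=1$. This means that $np_I\to W$ in distribution for a uniform index $I$. The variables $np_I$ are then uniformly integrable, so $\max_ip_i\to0$. The size-biased weight $W^*$ is defined by $\mathbb Ef(W^*)=\mathbb E[Wf(W)]$.

**Definition 2.2 (Concrete Power Law).** For $\beta>2$, let $p_i$ be proportional to $w_i=(n/i)^{1/(\beta-1)}$.

In this case $W=\frac{\beta-2}{\beta-1}\xi^{-1/(\beta-1)}$, with $\xi$ uniform on $(0,1)$. So $\mathbb EW^{3/2}=\infty$ exactly when $\beta\le5/2$.

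**Surveys.** A *slot* is an argument $\pi\in[0,1]$. It stands for a literal that is false with probability $\pi$. Put $X_1=[0,1]$, and let $X_{l+1}$ be the space of probability measures on $X_l$ with the weak topology. All these spaces are compact and metrizable. Elements of $X_L$ are *surveys* of level $L$. We write $\mathbf 0$ for the survey that is an iterated point mass at $0$.

**Definition 2.3 (Trial).** An *$L$-step trial* consists of a number $b\in(0,1)$, exponents $1=\zeta_1>\zeta_2>\dots>\zeta_L>0$, and a probability measure $\nu$ on $X_L$.

For a continuous function $F$ of $N$ slots, let $F_1=F$ and
$$F_l(x_1,\dots,x_N)=-\frac1{\zeta_l}\ln\int e^{-\zeta_lF_{l-1}}\,d(x_1\otimes\dots\otimes x_N),\qquad x_i\in X_l .$$
We call $\langle F\rangle:=F_L$ the *cost* of $F$. It is a function of $N$ surveys. Unless stated otherwise, these are independent samples from $\nu$. The same definitions apply to slots with values in any compact metric space.

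**Lemma 2.1.**

1. *The cost is monotone in $F$, commutes with adding constants, and is additive for functions of disjoint sets of slots.*
2. *If $e^{-F}\le e^{-G}+e^{-H}$, then $\langle F\rangle\ge\min(\langle G\rangle,\langle H\rangle)-(\ln2)/\zeta_L$.*
3. *Let $\varphi$ be a continuous map from the slots of $F$ to a compact metric space $S$. For every tuple $x$ of surveys for these slots, there is an $S$-valued survey $\hat x$ such that*
$$\langle F+G(\varphi,\cdot)\rangle(x,x')=\langle F\rangle(x)+\langle G\rangle(\hat x,x')$$
*for every continuous function $G$ of an $S$-valued slot and further slots with surveys $x'$.*

*Proof.* All three parts follow by induction on the level, and the first is immediate.

For the second, the induction hypothesis is $e^{-\zeta_lF_l}\le e^{-\zeta_lG_l}+e^{-\zeta_lH_l}$. Raise it to the power $\zeta_{l+1}/\zeta_l<1$, use subadditivity of this power, and integrate.

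For the third, put $\hat x=\varphi(x)$ at level $1$. At level $l$, sample a tuple $\tilde x$ with density $\exp(\zeta_lF_l(x)-\zeta_lF_{l-1}(\tilde x))$ with respect to $\bigotimes_ix_i$. Let $\hat x$ be the law of the survey associated with $\tilde x$ at level $l-1$. Inserting the identity for level $l-1$ into the definition of the cost gives the identity for level $l$. ∎

**Clauses and stars.** Let $\lambda=-\ln(1-b)$ and $f_j=-\ln(1-b\pi_1\cdots\pi_j)$. Put
$$h=\langle f_1\rangle,\qquad u=\langle f_{k-1}\rangle,\qquad g=\langle f_k\rangle .$$
By monotonicity,
$$0\le g(x_1,\dots,x_k)\le u(x_1,\dots,x_{k-1})\le\min_{j<k}h(x_j)\le\lambda. \tag{2.1}$$

A *star* of weight $w$ models one variable with its clauses. It has independent $\mathrm{Poi}(krw/2)$ numbers of positive and negative *branches*, and each branch has $k-1$ slots of its own. Let $\Pi^\pm$ be the product of $1-b\pi_1\cdots\pi_{k-1}$ over the branches of sign $\pm$. For $\rho\in\{0,1\}$, define
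$$z=\Pi^++\Pi^--\rho\,\Pi^+\Pi^-,\qquad v=\langle-\ln z\rangle .$$
The value $\rho=1$ concerns satisfiability, and $\rho=0$ concerns counting. Sections 3 and 4 treat both.

**Definition 2.4 (Complexity).** Let $\mathcal C=\mathbb Eg$, and let $\mathcal V=\mathbb Ev$ for a star of weight $W$. The *complexity* of a trial at ratio $r$ is
$$\Sigma=(k-1)r\,\mathcal C-\mathcal V .$$
The *$L$-step bound* $r_L$ is the infimum of all $r>0$ at which some $L$-step trial has $\Sigma<0$ for $\rho=1$.

Replacing surveys by point masses shows that $r_{L+1}\le r_L$.

Let $U^\pm=\langle-\ln\Pi^\pm\rangle$, which is the sum of $u$ over the branches of sign $\pm$. Since $\max(\Pi^+,\Pi^-)\le z\le\Pi^++\Pi^-$, Lemma 2.1 gives
$$\min(U^+,U^-)-(\ln2)/\zeta_L\le v\le\min(U^+,U^-). \tag{2.2}$$

Attaching a positive branch multiplies $z$ by $1-b\hat\pi\pi_1\cdots\pi_{k-1}$, where $\hat\pi=1-\Pi^-/z\in[0,1]$. Let $\hat x$ be the survey given by Lemma 2.1(3) for $F=-\ln z$ and $\varphi=\hat\pi$. Then a new positive branch with surveys $x_1,\dots,x_{k-1}$ increases $v$ by
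$$g(\hat x,x_1,\dots,x_{k-1})\in[0,u(x_1,\dots,x_{k-1})]. \tag{2.3}$$
Negative branches are symmetric. Let $\hat\nu$ be the law of $\hat x$ for a star of weight $W^*$. The trial is a *fixed point* if $\hat\nu=\nu$.

We will use the size-biasing identity for Poisson variables. For a star $\mathcal S$ of weight $W$,
$$\mathbb E\sum_{a\in\mathcal S}f(\mathcal S-a,a)=kr\,\mathbb Ef(\mathcal S^*,a^*), \tag{2.4}$$
where $\mathcal S^*$ is a star of weight $W^*$ and $a^*$ is an independent branch with a fair sign.

**Tree expansion.** Identify $\pi$ with the law of a bit that equals $1$ with probability $\pi$. More generally, consider slots whose values are probability measures on finite sets. Let $T$ be a finite rooted tree with all leaves at depth $L$. A survey labels $T$ at random: the root receives the survey, and the children of each node receive independent samples from the label of that node. Different slots label $T$ independently.

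For $x\in X_L$, let $P_T(x)$ be the probability that all leaves receive the bit $1$. Put $M_T=\int P_T\,d\nu$.

**Lemma 2.2.** *There are numbers $\omega_T>0$ with sum $\lambda$, depending only on $b$ and the exponents, with the following property. If $G=-\ln(1-b(\mu_1\otimes\dots\otimes\mu_N)(E))$ for an event $E$, then*
$$\langle G\rangle=\sum_T\omega_T\Pr[\text{the tuple of labels at every leaf of }T\text{ lies in }E]. \tag{2.5}$$
*Moreover, the numbers $M_T$ determine $\nu$, and all of them are positive unless $\nu=\delta_{\mathbf 0}$.*

*Proof.* Define $q_l=1-e^{-\zeta_lG_l}$. Then $q_1=b(\mu_1\otimes\dots\otimes\mu_N)(E)$, and
$$q_l=\int\Big(1-(1-q_{l-1})^{\zeta_l/\zeta_{l-1}}\Big),\qquad\langle G\rangle=-\zeta_L^{-1}\ln(1-q_L).$$
Expand the integrands and the logarithm into power series. These have no constant term, and all other coefficients are positive. Multiplying terms glues trees at their roots, and integrating places a new root above a tree. This gives (2.5). Taking $E$ to be the sure event gives $\sum_T\omega_T=\lambda$.

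The functions $P_T$ are continuous and closed under products. By induction on $L$ and the Stone–Weierstrass theorem, they separate points and, together with the constants, span a dense subspace of $C(X_L)$. Another induction shows that $P_T(x)>0$ for $x\ne\mathbf 0$. ∎

**Thinning.** Let $t\in(0,1)$. Replace $\nu$ by $t\nu+(1-t)\delta_{\mathbf 0}$, and $r$ by $r/t^{k-1}$. A branch that contains $\mathbf 0$ has no effect, so $\mathcal V$ is unchanged, while $\mathcal C$ is multiplied by $t^k$. The new complexity is
$$t(k-1)r\,\mathcal C-\mathcal V. \tag{2.6}$$

Survey propagation [16, 17] is the case $L=\rho=b=1$. It predicts as the threshold a ratio $r$ at which a fixed point has $0<\mathcal C<\infty$ and $\Sigma=0$. Thinning makes this complexity negative, and by monotone convergence it stays negative for some $b<1$. So every such ratio is at least $r_1$, whichever fixed point is selected.

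## 3 Negative Complexity Implies Unsatisfiability

Keep each clause of $\Phi$ independently with probability $b$. Let $Z_1(\Phi)$ be the probability that the kept formula is satisfiable. Its expected number of satisfying assignments is the quantity $Z_0(\Phi)$ from the introduction.

**Theorem 3.1.** *For every trial and $\rho\in\{0,1\}$, we have $\limsup_n\frac1n\mathbb E\ln Z_\rho(\Phi)\le\Sigma$. If $r>r_L$, then $\Phi$ is unsatisfiable with probability $1-e^{-\Omega(n)}$.*

*Proof.* A *random literal* has its variable drawn from $\vec p$ and a fair sign. For $t\in[0,1]$, take independently

- $\mathrm{Poi}(trn)$ clauses with $k$ independent random literals,
- $\mathrm{Poi}((1-t)krn)$ clauses with one random literal and $k-1$ new slots,
- $\mathrm{Poi}(t(k-1)rn)$ clauses with $k$ new slots.

Independently set each slot to false with probability $\pi$ and to true otherwise, and keep each clause with probability $b$. Define $Z_\rho$ as above, averaging also over these choices. It is a positive polynomial in the slots. Put $\phi(t)=\mathbb E\langle-\ln Z_\rho\rangle$.

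We define a random set $D$ of literals. For $\rho=1$, condition on satisfiability, and let $D$ consist of the literals that are false in every satisfying assignment. For $\rho=0$, draw an assignment proportionally to its probability of being satisfying, and let $D$ consist of its false literals.

In both cases, adding a clause with literals $\ell_1,\dots,\ell_j$ and new slots $\pi_1,\dots,\pi_{k-j}$ multiplies $Z_\rho$ by
$$1-b\Pr[\ell_1,\dots,\ell_j\in D]\,\pi_1\cdots\pi_{k-j}.$$
In particular, it lowers $\ln Z_\rho$ by an amount in $[0,\lambda]$.

Apply Lemma 2.1(3), with $\varphi$ the law of $D$, and then Lemma 2.2. The expected increase in cost is $\sum_T\omega_T\,\mathbb E[Q_T^j]\,M_T^{k-j}$. Here $Q_T$ is the probability that a random literal lies in all the sets that label the leaves of $T$. Differentiating the Poisson means gives
$$\phi'(t)=rn\sum_T\omega_T\,\mathbb E\big[Q_T^k-kQ_TM_T^{k-1}+(k-1)M_T^k\big]\ge0,$$
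by convexity of $q\mapsto q^k$ on $[0,1]$.

At $t=0$, the system consists of independent stars with weights $np_i$. By (2.3), the expected cost of a star is Lipschitz in its weight. Hence $\phi(0)=n\mathcal V+o(n)$.

At $t=1$, the clauses without slots can be coupled with $\Phi$ so that the two differ in $o(n)$ clauses in expectation, because $\max_ip_i\to0$. Hence $\phi(1)=-\mathbb E\ln Z_\rho(\Phi)+(k-1)rn\,\mathcal C+o(n)$. The first claim follows from $\phi(1)\ge\phi(0)$.

If $\Phi$ is satisfiable, then $\ln Z_1(\Phi)=0$. When $\Sigma<0$, this has probability $e^{-\Omega(n)}$ by the bounded differences inequality. Adding clauses preserves unsatisfiability, so the second claim follows. ∎

As $n\to\infty$, the single-flip condition of [11, Theorem 4.1] becomes
$$r\ln(1-2^{-k})+\mathbb E\ln\big(2-e^{-krW/(2^k-1)}\big)<0 .$$
We let $r_{\rm flip}\le2^k\ln2$ be the infimum of the positive ratios that satisfy it. A single trial already recovers this bound.

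**Lemma 3.1.** *The one-step trial $\nu=\delta_{1/2}$ has*
$$\Sigma\le r\ln(1-b2^{-k})+\mathbb E\ln\big(2-\rho e^{-krWb/(2^k-b)}\big).$$
*In particular, $r_1\le r_{\rm flip}$.*

*Proof.* Let $\alpha=1-b2^{-k}$, so that $\mathcal C=-\ln\alpha$. Let $N$ be the number of branches of the star. The Poisson generating function gives
$$\mathbb E[z\alpha^{-N}\mid W]=2-\rho e^{-krWb/(2^k-b)}.$$
Apply Jensen's inequality given $W$, and use $\mathbb EN=kr$. For the last claim, take $\rho=1$ and let $b\to1$. ∎

## 4 Heavy Variables Make Fixed Points Unstable

We first reduce to fixed points. We then improve a fixed point by moving a small part of its randomness to a new level.

**Lemma 4.1.** *Fix $r,b,\rho$ and the exponents. The minimum of $\Sigma$ over $\nu$ is attained, and every minimizer other than $\delta_{\mathbf 0}$ is a fixed point.*

*Proof.* A star with $N$ branches has $|v|\le\ln2+\lambda N$. So $\Sigma$ is continuous on the compact space $X_{L+1}$, and it has a minimizer $\nu$.

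Put $\hat M_T=\int P_T\,d\hat\nu$, and differentiate along $(1-t)\nu+t\hat\nu$ at $t=0$. Each derivative is a sum over slots of the effect of drawing that slot from $\hat\nu$. Each effect is at most $\lambda$, which justifies differentiating under the expectation. By (2.3)–(2.5),
$$\frac{d\mathcal C}{dt}=k\sum_T\omega_T(\hat M_T-M_T)M_T^{k-1},\qquad\frac{d\mathcal V}{dt}=k(k-1)r\sum_T\omega_T\hat M_T(\hat M_T-M_T)M_T^{k-2}.$$
Therefore
$$0\le\frac{d\Sigma}{dt}=-k(k-1)r\sum_T\omega_TM_T^{k-2}(\hat M_T-M_T)^2 .$$
If $\nu\ne\delta_{\mathbf 0}$, Lemma 2.2 now gives $\hat\nu=\nu$. ∎

From now on, write $y=\mathbb Eu$ and $\sigma=(\mathbb Eu^2)^{1/2}$, so that $y\le\sigma$.

**Definition 4.1.** Let $\kappa\in(0,1)$. A trial at ratio $r\in[\kappa,1/\kappa]$ is *$\kappa$-regular* if

- (a) $\zeta_L\sigma\ge\kappa$,
- (b) $\mathbb E(u/\sigma)^{2+\kappa}\le1/\kappa$,
- (c) $\Pr[u\le\tau]\ge\kappa$ and $\Pr[u\ge\tau+\kappa\sigma]\ge\kappa$ for some $\tau$.

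In this section, $c$ and $C$ denote positive constants that depend only on $k$ and $\kappa$. The next lemma measures how strongly a heavy variable couples two of its neighbors.

**Lemma 4.2.** *For a $\kappa$-regular trial, consider a star with independent $1+\mathrm{Poi}(\mu)$ numbers of positive and negative branches. Give one slot in the first branch of each sign a second, independent survey. Let $v_{ij}$, for $i,j\in\{0,1\}$, be the four resulting costs, and put*
$$\Delta=(v_{11}-v_{10}-v_{01}+v_{00})/\sigma .$$
*There is $\mu_0=\mu_0(k,\kappa)$ such that $\mathbb E\Delta^2\ge c/\sqrt\mu$ for all $\mu\ge\mu_0$.*

*Proof.* Fix an integer $M$ with $\kappa M\ge2+2/\kappa$, and put $q=(k-1)M$. For large $\mu$, both signs have at least $M$ branches with probability at least $1/2$. Condition on this event.

On each side, give all $q$ slots of the first $M$ branches a second survey. Let $G(i,j)$ be the value of $v/\sigma$ when the first $i$ of these slots on the positive side, and the first $j$ on the negative side, use their second survey. The quantity
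$$\Gamma=G(q,q)-G(q,0)-G(0,q)+G(0,0)$$
telescopes into $q^2$ terms, each with the conditional law of $\Delta$. So it suffices to prove $\Pr[\Gamma\ge1]\ge c/\sqrt\mu$.

Let $R^\pm$ be the sum of $u/\sigma$ over the remaining branches of sign $\pm$. These two variables are independent and identically distributed, with variance at most $C\mu$. By Chebyshev's inequality, at most $C\sqrt\mu$ disjoint unit intervals carry half of their law. By Cauchy–Schwarz, both fall into the same interval with probability at least $c/\sqrt\mu$. In that case $|R^+-R^-|\le1$.

Independently, with probability at least $\kappa^{4M}$, each of the $2M$ chosen branches has $u\le\tau$ with its first surveys and $u\ge\tau+\kappa\sigma$ with its second surveys.

Suppose that both events occur. When all $q$ slots of sign $\pm$ are switched, $U^\pm/\sigma$ moves from the left end to the right end of an interval that contains
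$$[R^\pm+M\tau/\sigma,\ R^\pm+M\tau/\sigma+\kappa M].$$
The mixed difference of $\min(\cdot,\cdot)$ over two intervals equals the length of their intersection. Here this length is at least $\kappa M-1$. By (2.2) and (a), we get $\Gamma\ge\kappa M-1-2(\ln2)/\kappa\ge1$. ∎

**Lemma 4.3 (Adding a Level).** *For every $\kappa$ there is $K=K(k,\kappa)$ such that the following holds whenever $\mathbb EW^{3/2}>K$. For every $\kappa$-regular $L$-step fixed point, there is an $(L+1)$-step trial with the same $b$ whose complexity $\Sigma'$ at the same ratio and mean branch cost $y'$ satisfy*
$$\Sigma'\le\Sigma-\delta\sigma,\qquad y'\le y .$$
*Here $\delta>0$ depends only on $k$, $\kappa$ and the law of $W$.*

*Proof.* Let $0<\varepsilon\le1/(2k)$ and $0<\alpha<\kappa$. To generate a new survey, draw $x,x'$ independently from $\nu$. With probability $\varepsilon$, *mark* the slot and use $\frac12(\delta_x+\delta_{x'})$. Otherwise use $\delta_x$. Put $\zeta_{L+1}=\alpha/\sigma$, which is smaller than $\zeta_L$ by (a). Jensen's inequality gives $y'\le y$.

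Given the marks and the pairs, one fair coin per marked slot selects an old survey. Thus $G_{\rm cl}=g/\sigma$ and $G_{\rm st}=v/\sigma$ become functions of the coins. For either function $G$, the new cost is $-(\sigma/\alpha)\ln\mathsf Ee^{-\alpha G}$, where $\mathsf E$ and $\mathsf{Var}$ refer to the coins only. Averaged over everything, the selected surveys are independent with law $\nu$.

*Step 1: expansion in $\alpha$.* Group the coins by branch, and let $u_a^*$ be the maximum of $u/\sigma$ over the coins of branch $a$. For the clause, use a single group, and define $u^*$ from its first $k-1$ slots. By (2.1) and (2.3), changing the coins of group $a$ changes $G$ by at most $u_a^*$.

Put $S_1=\sum_au_a^*$ and $S_2=\sum_a(u_a^*)^2$, and let $\Lambda(\alpha)=\ln\mathsf Ee^{-\alpha(G-\mathsf EG)}$. Bounded differences give $0\le\Lambda(\alpha)\le\alpha^2S_2/8$ and $\mathsf{Var}\,G\le S_2/4$. Also $|\Lambda'''|\le S_1^3$, since $\Lambda'''$ is, up to sign, a third central moment of $G$ under a tilted law. Hence
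$$\big|\Lambda(\alpha)-\tfrac12\alpha^2\,\mathsf{Var}\,G\big|\le\alpha^2\min(S_2,\alpha S_1^3).$$

Each $u^*_a$ is at most the maximum of $2^{k-1}$ variables distributed as $u/\sigma$. By (b), its moment of order $2+\kappa$ is at most $C$. If $N$ is the number of groups, then for all $N_0,N_1$,
$$\mathbb E\min(S_2,\alpha S_1^3)\le C\,\mathbb E[N;N>N_0]+CN_0^2N_1^{-\kappa}+\alpha(N_0N_1)^3 .$$
For the star, $N$ is stochastically dominated by the integrable variable $\mathrm{Poi}(kW/\kappa)$. Choosing $N_0$, then $N_1$, and then $\alpha$ makes the bound arbitrarily small. We conclude that
$$\Sigma'=\Sigma+\frac{\alpha\sigma}2\big(\Xi+o(1)\big),\qquad\Xi:=\mathbb E\,\mathsf{Var}\,G_{\rm st}-(k-1)r\,\mathbb E\,\mathsf{Var}\,G_{\rm cl}. \tag{4.1}$$
The error tends to zero as $\alpha\to0$, at a rate that depends only on $k$, $\kappa$ and the law of $W$.

*Step 2: the terms of order $\varepsilon$ cancel.* Let $\partial_jG$ be half the difference of $G$ over coin $j$, and let $I(G)=\sum_j\mathsf E(\partial_jG)^2$ be the total influence. In terms of Fourier coefficients,
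$$D(G):=I(G)-\mathsf{Var}\,G=\sum_{|S|\ge2}(|S|-1)\hat G(S)^2\ge0 .$$
Put
$$J=\frac1{4\sigma^2}\,\mathbb E\big(g(x_1,x_2,\dots,x_k)-g(x_1',x_2,\dots,x_k)\big)^2\le1 .$$
Then $\mathbb EI(G_{\rm cl})=k\varepsilon J$. By (2.3), (2.4) and $\hat\nu=\nu$, we also have $\mathbb EI(G_{\rm st})=kr(k-1)\varepsilon J$. The influences cancel in $\Xi$, leaving
$$\Xi=(k-1)r\,\mathbb ED(G_{\rm cl})-\mathbb ED(G_{\rm st}).$$

*Step 3: the terms of order $\varepsilon^2$.* We have $D(G_{\rm cl})\le I(G_{\rm cl})$, and $D(G_{\rm cl})=0$ unless at least two slots are marked. Hence $\mathbb ED(G_{\rm cl})\le k^2\varepsilon^2$.

For the star, condition on $W$, put $\mu=krW/2$, and suppose that $2\mu_0\le\mu\le1/\varepsilon$. By Poisson splitting, with probability at least $c(\varepsilon\mu)^2$ there are exactly two marked slots, one on each side.

On this event, the numbers of unmarked branches are independent Poisson variables with mean $\mu(1-\varepsilon)^{k-1}\in[\mu/2,\mu]$. Moreover $D(G_{\rm st})=\Delta^2/16$, with $\Delta$ as in Lemma 4.2. That lemma gives
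$$\mathbb ED(G_{\rm st})\ge c\,\varepsilon^2\,\mathbb E[\mu^{3/2};\,2\mu_0\le\mu\le1/\varepsilon].$$
Since $\kappa\le r\le1/\kappa$, we obtain
$$\Xi\le\varepsilon^2\Big(C-c\,\mathbb E\big[W^{3/2};\,W\le\kappa/(k\varepsilon)\big]\Big).$$
With these constants, put $K=(C+1)/c$. If $\mathbb EW^{3/2}>K$, we can fix $\varepsilon$ so that the right side is at most $-\varepsilon^2$. Then fix $\alpha$ so that the error in (4.1) is at most $\varepsilon^2/2$. The lemma follows with $\delta=\alpha\varepsilon^2/4$. ∎

## 5 Every Additional Step Improves the Bound

This section proves the main result. We take $\rho=1$ throughout.

**Theorem 5.1.** *Let $k\ge4$, and suppose that $\Pr[W\ge w]\le Aw^{1-\beta}$ for all $w>0$, where $A\ge1$ and $\beta>\beta_k$. If $\mathbb EW^{3/2}=\infty$, then $r_{\rm flip}\ge r_1>r_2>r_3>\cdots$, and hence $r_L>r_{\rm sat}$ for every $L$. The inequality $r_1>r_2$ already holds when $\mathbb EW^{3/2}$ exceeds a constant that depends only on $k,\beta,A$.*

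We first record the examples that it provides.

**Corollary 5.1.** *Let $k\ge4$.*

1. *For the concrete power law with $\beta_k<\beta\le5/2$, we have $r_L>r_{L+1}>r_{\rm sat}$ for all $L$.*
2. *Let $5/2<\beta\le\infty$, and let $p_i$ be proportional to $\min\{(n/i)^{2/3},R(n/i)^{1/(\beta-1)}\}$. If the constant $R$ is large enough, then $r_1>r_{\rm sat}$.*

The weights in the second part are within a factor $R$ of the concrete ones. For finite $\beta$ they form a general power law in the sense of [11], and for $\beta=\infty$ they are bounded.

*Proof.* The first part is immediate. In the second, $W=Y/\mathbb EY$, where $Y=\min\{\xi^{-2/3},R\xi^{-1/(\beta-1)}\}$ and $\xi$ is uniform on $(0,1)$. For $R\ge1$ we have $1\le\mathbb EY\le3$. So $\Pr[W\ge w]\le w^{-3/2}$, while $\mathbb EW^{3/2}\to\infty$ as $R\to\infty$. Apply Theorem 5.1 with $A=1$ and exponent $5/2>\beta_k$. ∎

To prove the theorem, we show that nearly optimal trials are regular with a common $\kappa$. Lowering $\beta$ preserves the tail bound, so we assume $\beta<3$. Put $s=\beta-2$ and $\gamma=(k-1)s$. The condition $\beta>\beta_k$ says exactly that $\gamma>1$.

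In this section, $c$ and $C$ depend only on $k,\beta,A$. Integrating the tail bound gives
$$\mathbb E\min(1,tW^*)=\mathbb E\min(W,tW^2)\le Ct^s\qquad(t>0). \tag{5.1}$$

We use the following fact repeatedly. Nonnegative variables with mean $1$ and a common tail bound $O(t^{-\gamma})$ are uniformly integrable. In particular, they exceed $1/2$ with probability bounded away from zero.

A *witness* is a fixed point with $\Sigma<0$ at some ratio $r\le2^k$. Since $\delta_{\mathbf 0}$ has complexity zero, a witness has $y>0$.

**Lemma 5.1.** *Every witness has the following properties.*

1. *$\Pr[h>ty]\le Ct^{-s}$ and $\Pr[u>ty]\le Ct^{-\gamma}$ for all $t>0$.*
2. *$r\ge c$, $\Pr[u=0]\ge c$ and $\mathcal C\ge cy$.*
3. *If $L=1$, then $y\ge c$.*
4. *If $\zeta_Ly\ge\kappa$, then $\Pr[u>t\sigma]\le Ct^{-2\gamma}$ for all $t\ge2/\kappa$.*

*Proof.* Take a star of weight $W^*$, so that $\hat x$ has law $\nu$. Since $z(1-b\hat\pi)\ge\Pi^-$, Lemma 2.1 gives
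$$h(\hat x)\le U^--v. \tag{5.2}$$

(1) We have $v\ge0$, because $z\le1$. Also $\mathbb E[U^-\mid W^*]=krW^*y/2$. Markov's inequality and (5.1) give $\Pr[h>ty]\le C(r/t)^s$. By (2.1) and independence, $\Pr[u>ty]\le C(r/t)^\gamma$. Now use $r\le2^k$.

(2) The last tail bound gives
$$1=\int_0^\infty\Pr[u>ty]\,dt\le\int_0^\infty\min\big(1,C(r/t)^\gamma\big)\,dt\le Cr .$$

A star without negative branches has $\hat x=\mathbf 0$. By (5.1), $W^*\le C$ with probability at least $1/2$. So $\Pr[u=0]\ge\nu(\{\mathbf 0\})\ge c$.

By (1) and uniform integrability, there is a constant $H$ for which $\tilde M_T=\int_{h\le Hy}P_T\,d\nu$ satisfies
$$\sum_T\omega_T\tilde M_T^{k-1}=\mathbb E\big[u;\ \max_jh(x_j)\le Hy\big]\ge y/2 .$$
We also have $\sum_T\omega_T\tilde M_T\le Hy$ and $\sum_T\omega_T\tilde M_T^k\le\mathcal C$. Hölder's inequality gives $(y/2)^{k-1}\le\mathcal C^{k-2}Hy$, so $\mathcal C\ge cy$.

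(3) For $L=1$ we have $\hat\pi\le1-\Pi^-\le\min(1,U^-)$. So $\mathbb E\pi\le Cy^s$ by (5.1). Since $\Pr[u\ge y/2]\ge c$,
$$c\,(1-e^{-y/2})\le\mathbb E(1-e^{-u})=b(\mathbb E\pi)^{k-1}\le Cy^\gamma .$$
As $\gamma>1$, this bounds $y$ from below.

(4) By (2.2) and (5.2), $h(\hat x)\le|U^--U^+|+\sigma/\kappa$. Given $W^*$, the difference $U^--U^+$ has mean zero and variance $krW^*\sigma^2$. For $t\ge2/\kappa$, Chebyshev's inequality and (5.1) give $\Pr[h>t\sigma]\le Ct^{-2s}$. Apply (2.1) again. ∎

It remains to rule out that $\zeta_Ly$ is tiny. In that case the top level is almost an ordinary average, and we can remove it.

**Lemma 5.2 (Removing a Level).** *For every $t\in(0,1)$ there is $\kappa=\kappa(t,k,\beta,A)>0$ with the following property. If $L\ge2$ and an $L$-step witness at ratio $r$ has $\zeta_Ly<\kappa$, then $r_{L-1}\le r/t^{k-1}$.*

*Proof.* Write $\zeta=\zeta_L$. Let $H$ be large, and assume that $\zeta yH\le1/2$. From each survey $x$, sample $x'\in X_{L-1}$. We write $\mathbb E'$ and $\Pr'$ for this sampling, and $h',u',g',v'$ for the costs at level $L-1$.

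Call $x'$ *bad* if $h'(x')>Hy$, and call a branch bad if one of its samples is bad. Replace all bad samples by $\mathbf 0$. The law of the resulting survey defines an $(L-1)$-step trial, whose quantities we mark with $\circ$.

*The clause term.* By (2.1), $g^\circ\le\min(g',Hy)$. Hence
$$g\ge\zeta^{-1}\,\mathbb E'(1-e^{-\zeta g'})\ge(1-\zeta yH)\,\mathbb E'g^\circ ,$$
and so
$$\mathcal C^\circ\le\mathcal C/(1-\zeta yH). \tag{5.3}$$

*The star term.* For a branch $a$, put $e_a=u_a'\mathbf 1[a\text{ is bad}]$ and $\psi_a=-\zeta^{-1}\ln\mathbb E'e^{-\zeta e_a}$. Then $0\le\psi_a\le u_a$. By (2.3), $v'\le v^\circ+\sum_ae_a$.

Let $\mathbb E''$ reweight each branch independently by the density $e^{\zeta\psi_a-\zeta e_a}$. Then $e^{-\zeta v}\ge e^{-\zeta\sum_a\psi_a}\,\mathbb E''e^{-\zeta v^\circ}$, and Jensen's inequality gives
$$v\le\sum_a\psi_a+\mathbb E''v^\circ .$$
The density is at most $e^{\zeta\psi_a}$, so it changes the law of branch $a$ by at most $\zeta\psi_a$ in total variation. One branch affects $v^\circ$ by at most $Hy$. Hence $\mathbb E''v^\circ\le\mathbb E'v^\circ+\sum_a\psi_a$, and
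$$\mathcal V\le\mathcal V^\circ+2kr\,\mathbb E\psi. \tag{5.4}$$

*The error is small.* Let a branch have surveys $x_1,\dots,x_{k-1}$. For each $j$,
$$\mathbb E'\big(1-e^{-\zeta h'(x_j')}\big)=1-e^{-\zeta h(x_j)}\le\zeta h(x_j).$$
Markov's inequality then gives $\Pr'[x_j'\text{ is bad}]\le2h(x_j)/(Hy)$. When $x'_j$ is bad, we bound $u'$ by $h'(x'_{j+1})$, which is independent of $x'_j$. Here the indices are cyclic. This gives
$$1-e^{-\zeta\psi}\le\sum_j\frac{2h(x_j)}{Hy}\,\zeta h(x_{j+1}).$$
For large $H$, it follows that $\psi\le4kyH^{-1/2}$ whenever all $h(x_j)\le H^{1/4}y$.

By Lemma 5.1(1), this condition fails with probability at most $CH^{-s/4}$. We always have $\psi\le u$, and $u/y$ is uniformly integrable. Thus $\mathbb E\psi/y\to0$ as $H\to\infty$, uniformly over the witnesses considered.

Finally, $\mathcal V>(k-1)r\,\mathcal C\ge cy$ by Lemma 5.1(2). Choose first $H$ and then $\kappa$ so that (5.3) and (5.4) give $\mathcal C^\circ\le\mathcal C/\sqrt t$ and $\mathcal V^\circ\ge\sqrt t\,\mathcal V$. Then $t(k-1)r\,\mathcal C^\circ<\mathcal V^\circ$, and the claim follows from (2.6). ∎

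*Proof of Theorem 5.1.* Lemma 3.1 gives $r_1\le r_{\rm flip}<2^k$. We prove $r_{L+1}<r_L$ by induction on $L$. By Lemma 4.1, there is a sequence of $L$-step witnesses whose ratios tend to $r_L$. We may discard finitely many of them.

We first find $\kappa_0>0$ such that all these witnesses have $\zeta_Ly\ge\kappa_0$. For $L=1$, this is Lemma 5.1(3). For $L\ge2$, the induction hypothesis lets us fix $t<1$ with $r_L/t^{k-1}<r_{L-1}$. The conclusion of Lemma 5.2 is then false for all ratios close to $r_L$, so that lemma supplies $\kappa_0$.

Next, the witnesses are $\kappa$-regular for some $\kappa$ that depends only on $\kappa_0,k,\beta,A$. Their ratios lie in $[c,2^k]$. Condition (a) follows from $\sigma\ge y$, and (b) follows from Lemma 5.1(4). The same tail bound, applied to $u^2/\sigma^2$, bounds $\Pr[u\ge\sigma/2]$ from below. Together with $\Pr[u=0]\ge c$, this gives (c) with $\tau=0$.

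Lemma 4.3 turns each witness into an $(L+1)$-step trial with $\Sigma'\le-\delta\sigma$ and $y'\le\sigma$. The constant $\delta$ is the same for all of them.

Now lower the ratio by $\eta=\min(\delta/(2k),\kappa/2)$. The clause term does not increase. By (2.3), the star term decreases by at most $k\eta y'\le\delta\sigma/2$. So the complexity stays negative. Passing to the limit along the sequence gives $r_{L+1}\le r_L-\eta$. By Theorem 3.1, $r_{\rm sat}\le r_{L+1}<r_L$.

For $L=1$, the constant $\kappa$ depends only on $k,\beta,A$, and hence so does the constant $K$ of Lemma 4.3. This proves the last claim. ∎

## 6 Small Clause-Variable Ratios Have a Transition at Exponent 5/2

We now take $\rho=0$ and fix $b$. For $L=1$, the fixed point equation is belief propagation, and $\Sigma$ is the Bethe functional. Let $B(r)$ be its minimum over $\nu$.

**Theorem 6.1.** *Let $k\ge3$ and $b\in(0,1)$. If $\mathbb EW^{3/2}=\infty$, then $\limsup_n\frac1n\mathbb E\ln Z_0(\Phi)<B(r)$ for every $r>0$. If $\mathbb EW^{3/2}<\infty$, then $\frac1n\mathbb E\ln Z_0(\Phi)\to B(r)$ for all sufficiently small $r>0$.*

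The second part uses the interval recursion of Montanari and Shah [18]. We add an anticoncentration estimate for heavy variables.

*Proof.* The trial $\delta_0$ has $\Sigma=\ln2$, whereas $B(r)<\ln2$ by Lemma 3.1. So every minimizer is a fixed point, by Lemma 4.1.

*Infinite moment.* A fixed point has an atom at $1/2$, coming from the empty star. It has another atom in $(0,1/2)$, coming from a star with one positive branch whose slots all equal $1/2$. Thus $u$ is bounded and not almost surely constant, and a minimizer is $\kappa$-regular for some $\kappa$. Lemma 4.3 and Theorem 3.1 give the claim.

*Finite moment.* Consider the random tree formula in which each variable has an independent weight $W^*$ and $\mathrm{Poi}(\mu)$ child clauses of each sign, where $\mu=krW^*/2$. Each clause has $k-1$ child variables. Signs are taken relative to the literal in the parent clause, or to a fixed literal at the root. Within the subtree of its variable, this literal is false with probability
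$$\pi=\frac{\Pi^+}{\Pi^++\Pi^-}=\vartheta(U^--U^+),\qquad\text{where }\vartheta(x)=\frac1{1+e^{-x}} .$$

Start with the interval $[0,1]$ at all variables of generation $d$, and propagate the endpoints upward through this recursion. This gives an interval at the root, and these intervals are nested as $d$ grows. Let $\ell_d$ be the expected length.

Call a child clause *plain* if none of its child variables has children. For small $r$, this has probability at least $2^{1-k}$. When the recursion starts at generation $d+1\ge2$, every plain clause of the root has cost exactly $u_0=-\ln(1-b2^{1-k})$.

Given the weight of the root, the number $N$ of its plain negative clauses is Poisson with mean at least $2^{1-k}\mu$, and it is independent of the other clauses. With constants depending on $k$ and $b$,
$$\sup_x\mathbb E\,\vartheta'(x+u_0N)\le\max_j\Pr[N=j]\cdot\sup_x\sum_j\vartheta'(x+u_0j)\le C/\sqrt\mu .$$
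The other clauses give $U^--U^+$ an interval of expected length at most $2\mu(k-1)\ell_d/(1-b)$. Averaging first over $N$, we obtain
$$\ell_{d+1}\le C\,\mathbb E\big[\sqrt{rW^*}\big]\,\ell_d=C\sqrt r\;\mathbb E[W^{3/2}]\,\ell_d\qquad(d\ge1).$$
For small $r$, the intervals therefore shrink to a point. Let $\nu_r$ be its law. Placing independent samples from any fixed point at generation $d$ reproduces that fixed point at the root. So $\nu_r$ is the only fixed point, and it minimizes $\Sigma$.

As in Theorem 3.1, we may replace $\Phi$ by $\mathrm{Poi}(rn)$ clauses of independent random literals. Let $\phi_n(r)=\frac1n\mathbb E\ln Z_0$ for this formula. Then $\phi_n'(r)=\mathbb E\ln(1-bP)$. Here $P$ is the probability that $k$ fresh random literals are all false, under an assignment drawn proportionally to its weight in $Z_0$.

Explore the neighborhoods of these literals to any fixed depth. New variables are samples from $\vec p$, so their weights converge to $W^*$. Repetitions have probability $o(1)$, since $\max_ip_i\to0$. The neighborhoods thus converge to $k$ independent copies of the tree above. Conditioning on the assignment at their boundaries places $P$ between the products of the lower and of the upper endpoints. Hence $\phi_n'(r)\to-\mathcal C(\nu_r)$.

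The function $B$ is Lipschitz, being a minimum of uniformly Lipschitz functions. Wherever it is differentiable, its derivative equals $\partial_r\Sigma$ at the minimizer. By (2.3) and the fixed point property, this is
$$(k-1)\,\mathcal C(\nu_r)-k\,\mathcal C(\nu_r)=-\mathcal C(\nu_r).$$
Since $\phi_n(0)=\ln2=B(0)$ and $|\phi_n'|\le\lambda$, integrating over $r$ completes the proof. ∎

## 7 Discussion of the Results

For $k\ge4$, power law random $k$-SAT has two distinct critical exponents. Below $\beta_k$, the heaviest variables alone make the formula unsatisfiable [11]. For $\beta_k<\beta\le5/2$, it is satisfiable at small ratios, but its heavy variables make every finite-step bound improvable. Both exponents enter the proof: $\beta>\beta_k$ keeps nearly optimal trials regular, and $\beta\le5/2$ makes them unstable. For fixed $\beta\in(2,5/2]$, the formula that solves the uniform model is therefore wrong for all large $k$.

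Several questions remain open. We have not estimated the gaps $r_L-r_{L+1}$, which may be very small. We have also not proved that $r_L\to r_{\rm sat}$, although [20] makes this plausible. Finally, Theorem 6.1 concerns small ratios and positive temperature. It does not decide whether survey propagation gives the threshold of the concrete power law when $\beta>5/2$. For $k=3$, this is the whole range above $\beta_3=5/2$.

## References

[1] D. Achlioptas and F. Vorobyev. The random $k$-SAT threshold. arXiv:2612.21251, 2026.

[2] C. Ansótegui, M. L. Bonet, and J. Levy. Towards industrial-like random SAT instances. *IJCAI*, 2009. Extended in: Scale-free random SAT instances, arXiv:1708.06805.

[3] A. Auffinger, W.-K. Chen, and Q. Zeng. The SK model is infinite step replica symmetry breaking at zero temperature. *Comm. Pure Appl. Math.* 73, 2020.

[4] Z. Bartha, N. Sun, and Y. Zhang. Breaking of 1RSB in random regular MAX-NAE-SAT. *FOCS*, 2019.

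[5] M. Bayati, D. Gamarnik, and P. Tetali. Combinatorial approach to the interpolation method and scaling limits in sparse random graphs. *Ann. Probab.* 41, 2013.

[6] G. Carenini. ECCC report TR26-229, 2026.

[7] J. R. L. de Almeida and D. J. Thouless. Stability of the Sherrington–Kirkpatrick solution of a spin glass model. *J. Phys. A* 11, 1978.

[8] J. Ding, A. Sly, and N. Sun. Proof of the satisfiability conjecture for large $k$. *Ann. of Math.* 196, 2022.

[9] S. Franz and M. Leone. Replica bounds for optimization problems and diluted spin systems. *J. Stat. Phys.* 111, 2003.

[10] S. Franz, M. Leone, and F. L. Toninelli. Replica bounds for diluted non-Poissonian spin systems. *J. Phys. A* 36, 2003.

[11] T. Friedrich, A. Krohmer, R. Rothenberger, T. Sauerwald, and A. M. Sutton. Bounds on the satisfiability threshold for power law distributed random SAT. *ESA*, 2017. arXiv:1706.08431.

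[12] T. Friedrich and R. Rothenberger. Sharpness of the satisfiability threshold for non-uniform random $k$-SAT. *SAT*, 2018.

[13] T. Friedrich and R. Rothenberger. The satisfiability threshold for non-uniform random 2-SAT. *ICALP*, 2019.

[14] D.-H. Kim, G. J. Rodgers, B. Kahng, and D. Kim. Spin-glass phase transition on scale-free networks. *Phys. Rev. E* 71, 2005.

[15] L. M. Kirousis, E. Kranakis, D. Krizanc, and Y. C. Stamatiou. Approximating the unsatisfiability threshold of random formulas. *Random Structures Algorithms* 12, 1998.

[16] S. Mertens, M. Mézard, and R. Zecchina. Threshold values of random $K$-SAT from the cavity method. *Random Structures Algorithms* 28, 2006.

[17] M. Mézard, G. Parisi, and R. Zecchina. Analytic and algorithmic solution of random satisfiability problems. *Science* 297, 2002.

[18] A. Montanari and D. Shah. Counting good truth assignments of random $k$-SAT formulae. *SODA*, 2007.

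[19] O. Omelchenko and A. A. Bulatov. Satisfiability and algorithms for non-uniform random $k$-SAT. *AAAI*, 2021.

[20] D. Panchenko. The satisfiability threshold for random $K$-SAT and the zero-temperature Mézard–Parisi formula. arXiv:2611.35973, 2026.

[21] D. Panchenko and M. Talagrand. Bounds for diluted mean-fields spin glass models. *Probab. Theory Related Fields* 130, 2004.

[22] F. L. Toninelli. About the Almeida–Thouless transition line in the Sherrington–Kirkpatrick mean-field spin glass model. *Europhys. Lett.* 60, 2002.
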